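# On the Minimal $\ell_2$-norms of the SOR and MSOR Operators without Property "A"

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjidimos and Neumann minimized the $\ell_2$-norms of the SOR and MSOR operators of a positive definite matrix in red–black form. We ask what remains of their results for a Stieltjes matrix, or a symmetric $H$-matrix, in an arbitrary ordering. Consider all real symmetric matrices $I-B$ with unit diagonal and $\rho(|B|)\le\rho<1$. For each $\omega\in(0,2)$ we find the exact supremum of the $\ell_2$-norm of the SOR operator over this class. It equals the red–black value whenever that value is at most $1$, so the red–black optimal parameter is minimax for the whole class. For the MSOR operator with one parameter per unknown, the worst case of the minimal norm is exactly $\rho/\sqrt{1+\rho^2}$ for $\rho\le\frac12$ and $\sqrt{\rho/(4-3\rho)}$ for $\rho\ge\frac12$. This is always less than $\rho$, and explicit parameters guarantee it. Finally, we consider all positive definite matrices with unit diagonal, a given ordered graph and eigenvalues at least $\lambda$. If the numbering alternately rises and falls along every cycle, the minimal MSOR norm is at most $1-\lambda$. For every other graph, its worst case falls short of $1$ by a quantity of exact order $\lambda^{3/2}$.

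**Subject Classification:** AMS(MOS): 65F10, 15A60

**Keywords:** linear systems, relaxation methods, Stieltjes matrices, $H$-matrices, orderings, spectral norm

**Running Title:** Norm Minimization without Property "A"

## 1 Introduction and Preliminaries

In [7], Hadjidimos and Neumann settled, for a single sweep, a question of Golub and de Pillis [6]: which relaxation parameters minimize the $\ell_2$-norms of the SOR and MSOR operators? Their solution contains a notable contrast. With one parameter, the minimal norm is never smaller than the norm of the Jacobi operator. With two parameters it is smaller.

These results concern positive definite matrices in the *red–black form*

$$A=\begin{bmatrix} I&-M\\-M^T&I\end{bmatrix},\tag{1.1}$$

and they rest on the singular value decomposition of $M$. The related norm computations known to us [15, 11, 4, 12, 8] also use a two-by-two block structure. For the spectral radius, the theory was long ago carried over to Stieltjes matrices in any ordering by Kahan [10] and Varga [13]. For $M$- and $H$-matrices there are also contraction estimates in weighted maximum and $\ell_1$-norms (see, e.g., [14, 5]), but these give $\ell_2$-estimates only up to the ratio of the extreme weights. We know of no counterpart of [7] for such matrices, and our purpose is to supply one.

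Let

$$A=I-B=I-L-U\in\mathbb R^{n,n},\qquad L=U^T,\tag{1.2}$$

be positive definite, with $U$ strictly upper triangular. For $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with positive diagonal entries, put $D=\Omega^{-1}$ and

$$\mathcal L_\Omega=(I-\Omega L)^{-1}(I-\Omega+\Omega U)=(D-L)^{-1}(D-I+U).$$

We call this the MSOR operator. For (1.1), with $\Omega$ constant on each block, it is the operator $\mathcal L_{\omega_1,\omega_2}$ of [7]. For $\Omega=\omega I$ it is the SOR operator $\mathcal L_\omega$. Writing $\|\cdot\|$ for the $\ell_2$-norm and transposing, we have

$$\|\mathcal L_\Omega\|=\max_{y\ne0}\frac{\|(D-I+L)y\|}{\|(D-U)y\|}.\tag{1.3}$$

Throughout, $0<\rho<1$ and $t:=\rho^2$, while $\rho(\cdot)$ denotes the spectral radius. Let $\mathcal H(\rho)$ be the set of matrices (1.2), of all orders, with $\rho(|B|)\le\rho$. These are symmetric $H$-matrices. Let $\mathcal S(\rho)$ be the subset of Stieltjes matrices, those with $B\ge0$ entrywise. Both sets are closed under reordering of the unknowns. We pose the following problems.

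**Problem I:** Determine
$$\sup_{A\in\mathcal H(\rho)}\|\mathcal L_\omega\|\quad\text{for each }\omega\in(0,2),$$
and find the $\omega$ which minimizes it.

**Problem II:** Determine
$$\sup_{A\in\mathcal H(\rho)}\ \inf_\Omega\|\mathcal L_\Omega\|,$$
and find, for each $A$, parameters which guarantee this value.

Our substitute for (1.1) is to let each unknown be partly red and partly black.

**Definition 1.1** The matrix (1.2) has *Property $F(\rho)$* if there is a matrix $P=\operatorname{diag}(p_1,\dots,p_n)$, $0\le p_i\le1$, such that

$$2x^TUy\le\rho\left[x^TPx+y^T(I-P)y\right]\qquad\text{for all }x,y\in\mathbb R^n.\tag{1.4}$$

*Note:* If $P$ is only required to be Hermitian with $0\preceq P\preceq I$, then (1.4) becomes Ando's characterization [2] of the matrices of numerical radius at most $\rho/2$. Part (b) below is the classical Schur test.

**Lemma 1.2**

(a) *A matrix (1.1) with $\rho(B)\le\rho$ has Property $F(\rho)$.*

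(b) *If $A\in\mathcal H(\rho)$, there is a positive vector $z$ with $|B|z\le\rho z$. For any such $z$, (1.4) holds with*
$$p_i=\frac12+\frac{(|U|z)_i-(|L|z)_i}{2\rho z_i}.\tag{1.5}$$

(c) *Property $F(\rho)$ implies that $\|B\|\le\rho$ and $\|K\|\le\rho$, where $K:=L-U$.*

**Proof:** For (a), take $p_i=1$ on the first block and $p_i=0$ on the second, and use $\|M\|=\rho(B)$.

For (b), the symmetric matrix $|B|$ is, up to a permutation, a direct sum of irreducible and zero blocks. Their Perron vectors together give $z$. From $|B|z\le\rho z$ we get $\rho p_i\ge(|U|z)_i/z_i$ and $\rho(1-p_i)\ge(|L|z)_i/z_i$. Now multiply
$$2|x_iy_j|\le x_i^2z_j/z_i+y_j^2z_i/z_j$$
by $|U_{ij}|$ and sum.

For (c), add (1.4) for the pairs $(x,y)$ and $(\pm y,x)$. This gives $2x^T(U\pm L)y\le\rho(\|x\|^2+\|y\|^2)$. $\square$

We solve Problem I in Section 2 and Problem II in Section 3. In both problems the suprema over $\mathcal H(\rho)$ and $\mathcal S(\rho)$ turn out to coincide. In Section 4 we drop the $H$-matrix assumption and determine the ordered sparsity patterns for which the MSOR bound still holds. In Section 5 we return to the numerical example of [6, 7].

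## 2 The Minimization of the $\ell_2$-norm of the SOR Operator

In the red–black case the following is known.

**Theorem 2.1** (Young [15, Theorem 7.3.1]; Hadjidimos and Neumann [7, Theorems 2.3 and 2.4]) *Let $A$ have the form (1.1) with $\rho(B)=\rho$, and let $\omega\in(0,2)$. Then $\|\mathcal L_\omega\|=\delta_{rb}(\omega)$, where*

$$\delta_{rb}^2=\tfrac12\left[T+\sqrt{T^2-4(1-\omega)^4}\right],\qquad T=(1-\omega)^2(1+\omega^2t)+\omega^2t+(1-\omega+\omega^2t)^2.$$

*We have $\delta_{rb}(\omega)<1$ if and only if*

$$\omega<\frac{2\sqrt{1-t}}{t+\sqrt{1-t}}.\tag{2.1}$$

*The minimum of $\delta_{rb}$ is attained at the unique root $\hat\omega\in(0,1)$ of*

$$(t^2+t^3)\omega^4+(1-4t^2)\omega^3+(4t^2+4t-5)\omega^2+8(1-t)\omega-4(1-t)=0.$$

To state the solution of Problem I, put

$$\tau:=\frac{2-\omega}{\omega},\qquad \kappa:=\sqrt{\tau^2+t}-\tau.$$

Thus $\kappa\in(0,\rho)$ is the positive root of $\kappa^2+2\tau\kappa=t$.

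**Theorem 2.2** *Let $\omega\in(0,2)$ and*

$$\delta(\omega):=\begin{cases}\delta_{rb}(\omega),&\text{if }(t+\kappa^2)^2\le4t(1-\kappa^2),\\[1mm] \sqrt{\dfrac{1+\kappa}{1-\kappa}},&\text{otherwise.}\end{cases}\tag{2.2}$$

*Then $\|\mathcal L_\omega\|\le\delta(\omega)$ for every $A$ with Property $F(\rho)$, and*

$$\sup_{A\in\mathcal H(\rho)}\|\mathcal L_\omega\|=\sup_{A\in\mathcal S(\rho)}\|\mathcal L_\omega\|=\delta(\omega).$$

*In the first case of (2.2) the supremum is attained by a red–black matrix. In the second it is approached by tridiagonal matrices in their natural ordering.*

**Corollary 2.3** *The first case of (2.2) holds whenever $t\le\frac12$, or $\omega\le1$, or $\delta_{rb}(\omega)\le1$. Consequently, $\|\mathcal L_\omega\|<1$ for all $A\in\mathcal H(\rho)$ if and only if (2.1) holds, and*

$$\min_{\omega\in(0,2)}\ \sup_{A\in\mathcal H(\rho)}\|\mathcal L_\omega\|=\delta_{rb}(\hat\omega).$$

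The proofs require three lemmas. Since $2L=B+K$ and $2U=B-K$, formula (1.3) becomes

$$\|\mathcal L_\omega\|=\max_{y\neq0}\frac{\|((\tau-1)I+B+K)y\|}{\|((\tau+1)I-B+K)y\|}.\tag{2.3}$$

We shall compare this quotient with a scalar one.

**Lemma 2.4** *Let $q\ge0$, $Y=\tau+\mathrm iq$ and $r=|Y|$. The maximum of $|Y-1+\zeta|/|Y+1-\zeta|$ over complex $\zeta$ with $|\zeta|\le\rho$ is attained on $|\zeta|=\rho$. It equals*

$$f(r):=\frac{2\rho r+\sqrt{(r^2-1+t)^2+4(r^2-\tau^2)}}{r^2+2\tau+1-t},\tag{2.4}$$

*which is the larger root $\delta$ of*

$$Q(\delta,r):=(\delta^2-1)(r^2+1-t)+2\tau(\delta^2+1)-4\rho r\delta=0.$$

**Proof:** Put $m=|Y+1|^2-t=r^2+2\tau+1-t>0$. The Möbius map
$$\zeta\mapsto \frac{Y-1+\zeta}{Y+1-\zeta}=-1+\frac{2Y}{Y+1-\zeta}$$
sends the disk $|\zeta|\le\rho$ onto the disk with radius $2\rho r/m$ and center

$$-1+\frac{2Y(\bar Y+1)}m=\frac{r^2-1+t+2\mathrm iq}m.$$

The largest modulus in the image is the modulus of the center plus the radius, which is (2.4). Solving the quadratic $Q=0$ gives the last assertion. $\square$

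**Lemma 2.5** *Let $r_0:=\rho\sqrt{1-\kappa^2}/\kappa$ and $\delta_0:=\sqrt{(1+\kappa)/(1-\kappa)}$. Then $r_0>\tau$, the function $f$ increases on $[\tau,r_0]$, and $\max_{r\ge\tau}f(r)=f(r_0)=\delta_0$. Moreover, $f(r)>1$ for $r\ge r_0$.*

**Proof:** We have
$$\rho r_0\ge\frac{t(1-\kappa^2)}\kappa>\frac{t-\kappa^2}{2\kappa}=\tau.$$
Hence $r_0>\tau$. Also $Q(1,r)=4(\tau-\rho r)<0$ for $r\ge r_0$, so $f(r)>1$ there.

For $\delta>1$, put $\mu=(\delta^2-1)/(\delta^2+1)\in(0,1)$. Completing the square in $r$ gives

$$\frac{Q(\delta,r)}{\delta^2+1}=\mu\left(r-\frac{\rho\sqrt{1-\mu^2}}\mu\right)^2+\frac{\mu^2+2\tau\mu-t}\mu.\tag{2.5}$$

If $\delta>\delta_0$, then $\mu>\kappa$ and (2.5) is positive. Therefore $f\le\delta_0$. Since $Q(\delta_0,r_0)=0$, we get $f(r_0)=\delta_0$.

The function $f$ is smooth on $(\tau,\infty)$. Suppose that $f'(r)=0$. Differentiating $Q(f(r),r)=0$ gives $(f^2-1)r=2\rho f$. Thus $f(r)>1$, and the square in (2.5) vanishes for $\delta=f(r)$. Then $\mu=\kappa$ and $r=r_0$. So $f'$ has constant sign on $(\tau,r_0)$, and the sign is positive because $f(r_0)$ is the maximum. $\square$

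**Lemma 2.6** *Let $0\le q\le\rho$. Let $A_n$ be the tridiagonal matrix (1.2) of even order $n$ for which the superdiagonal of $U$ is*
$$\tfrac{\rho+q}2,\ \tfrac{\rho-q}2,\ \tfrac{\rho+q}2,\ \dots .$$
*Then $A_n\in\mathcal S(\rho)$, and its SOR operator satisfies*

$$\liminf_{n\to\infty}\|\mathcal L_\omega\|\ge f\big(\sqrt{\tau^2+q^2}\big).$$

*Furthermore, $f(r_1)=\delta_{rb}(\omega)$ for $r_1:=\sqrt{\tau^2+t}$.*

**Proof:** The row sums of $B\ge0$ are at most $\rho$, so $A_n\in\mathcal S(\rho)$. Let

$$U_q=\frac12\begin{bmatrix}0&\rho+q\\ \rho-q&0\end{bmatrix},$$

and identify $(y_1,y_2)^T$ with $y=y_1+\mathrm iy_2$. Then $U_q+U_q^T$ acts as $y\mapsto\mathrm i\rho\bar y$, and $U_q^T-U_q$ acts as $y\mapsto\mathrm iqy$. The quotient in (2.3), formed with $U_q$ in place of $U$, is therefore $|Y-1+\zeta|/|Y+1-\zeta|$ with $\zeta=\mathrm i\rho\bar y/y$. This $\zeta$ ranges over the whole circle $|\zeta|=\rho$. By Lemma 2.4, the maximum of the quotient is $f(\sqrt{\tau^2+q^2})$.

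For $q=\rho$, the matrix $U_q$ is the upper triangular part of $B$ for (1.1) with $n=2$ and $M=\rho$. Hence $f(r_1)=\delta_{rb}(\omega)$.

For general $q$, take a maximizing pair $(y_1,y_2)$ and use the vector $(y_1,y_2,y_1,y_2,\dots)^T$ in (2.3) for $A_n$. Except in the first and last rows, $U$ and $L$ act on this vector as $U_q$ and $U_q^T$ act on each pair. The contributions of those two rows are bounded independently of $n$, so the quotient tends to $f(\sqrt{\tau^2+q^2})$. $\square$

**Proof of Theorem 2.2:** Let $A$ have Property $F(\rho)$ and let $\|y\|=1$. Write $By=\xi y+v$ with $v\perp y$, and put $w=Ky$. Since $K$ is skew-symmetric, $w\perp y$. By Lemma 1.2(c),
$$\xi^2+\|v\|^2\le t,\qquad q:=\|w\|\le\rho.$$
The square of the quotient in (2.3) is

$$\frac{(\tau-1+\xi)^2+\|w+v\|^2}{(\tau+1-\xi)^2+\|w-v\|^2}\le\frac{(\tau-1+\xi)^2+(q+\|v\|)^2}{(\tau+1-\xi)^2+(q-\|v\|)^2}=\left|\frac{Y-1+\zeta}{Y+1-\zeta}\right|^2,$$

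where $\zeta=\xi+\mathrm i\|v\|$. Lemmas 2.4 and 2.5 now give

$$\|\mathcal L_\omega\|\le\max_{\tau\le r\le r_1}f(r)=f(\min\{r_0,r_1\}).$$

By Lemma 2.6 this bound is sharp in $\mathcal S(\rho)$. Finally, $\kappa r_1=\kappa(\kappa+\tau)=(t+\kappa^2)/2$, so $r_1\le r_0$ is exactly the first case of (2.2). $\square$

**Proof of Corollary 2.3:** The first case of (2.2) reads $(t+\kappa^2)^2+4t\kappa^2\le4t$. If $t\le\frac12$, the left side is less than $8t^2\le4t$. If $\omega\le1$, then $\tau\ge1$ and $\kappa\le t/2$, so the left side is at most $\frac{25}{16}t^2+t^3<4t$.

In the second case $r_1>r_0$, and Lemma 2.5 gives $\delta(\omega)\ge\delta_{rb}(\omega)=f(r_1)>1$. The remaining assertions follow from Theorem 2.1. $\square$

**Remark:** Let $A$ be a Stieltjes matrix with Property "A" and $\rho(B)=\rho$. Under any of the three conditions of Corollary 2.3, the red–black ordering gives the *largest* value of $\|\mathcal L_\omega\|$ among all orderings of $A$. This is in contrast with the spectral radius of the Gauss–Seidel operator, for which consistent orderings are the best [13]. Taking $\omega=1$, we also obtain the sharp bound $\|\mathcal L_1\|\le\rho\sqrt{1+\rho^2}$ on $\mathcal H(\rho)$.

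## 3 The Minimization of the $\ell_2$-norm of the MSOR Operator

We turn to Problem II. The red–black result is the following.

**Theorem 3.1** (Hadjidimos and Neumann [7, Theorem 3.3]; for $t\ge\frac13$ see also Young [15, Theorem 8.4.1]) *The least bound on $\|\mathcal L_{\omega_1,\omega_2}\|$ that a pair $(\omega_1,\omega_2)$ guarantees for all matrices (1.1) with $\rho(B)\le\rho$ is*

$$\psi(\rho)=\begin{cases}\sqrt{\dfrac t{1+t}},&t\le\frac13,\quad\text{at }\left(\dfrac1{1+t},\dfrac1{1-t}\right),\\[3mm] \dfrac{1+t}{3-t},&t\ge\frac13,\quad\text{at }\left(\dfrac4{5+t},\dfrac4{3-t}\right).\end{cases}$$

Unlike Theorem 2.1, this result does not carry over unchanged. Define

$$\varphi(\rho):=\begin{cases}\dfrac\rho{\sqrt{1+\rho^2}},&\rho\le\frac12,\\[3mm] \sqrt{\dfrac\rho{4-3\rho}},&\rho\ge\frac12,\end{cases}\qquad\qquad \eta:=\rho\min\{\rho,\tfrac12\}.$$

**Theorem 3.2** *If $A$ has Property $F(\rho)$ and $\omega_i^{-1}=1+\eta(2p_i-1)$, then $\|\mathcal L_\Omega\|\le\varphi(\rho)$. In particular, this bound holds for $A\in\mathcal H(\rho)$ with*

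$$\frac1{\omega_i}=1+\min\{\rho,\tfrac12\}\,\frac{(|U|z)_i-(|L|z)_i}{z_i},\tag{3.1}$$

*where $z$ is any positive vector with $|B|z\le\rho z$. Moreover,*

$$\max_{A\in\mathcal H(\rho)}\ \inf_\Omega\|\mathcal L_\Omega\|=\max_{A\in\mathcal S(\rho)}\ \inf_\Omega\|\mathcal L_\Omega\|=\varphi(\rho).$$

*The maximum is attained by a matrix of order $2$ if $\rho\le\frac12$, and by one of order $4$ if $\rho>\frac12$.*

*Note:* The parameters (3.1) lie in $(\frac23,2)$. Choosing point-dependent parameters from weighted row sums is a familiar idea in the generalized SSOR method of Axelsson [3], where the aim is to reduce a condition number.

The theorem follows from two lemmas. In the first, $U$ need not be triangular.

**Lemma 3.3** *Let $U$ be a real square matrix satisfying (1.4), let $L=U^T$, and let $D=I+\eta(2P-I)$. Then for every $y$,*

$$\|(D-I+L)y\|\le\varphi(\rho)\,\|(D-U)y\|.$$

**Proof:** Put $b=Ly$, $g=(D-I+L)y$ and $w=(D-U)y$. Since $y^TUy=y^Tb$, expansion gives

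$$\|g\|^2-2\eta\,y^Tw=\sum_i\Big\{b_i^2+4\eta p_iy_ib_i+\big[4\eta^2(1-p_i)^2-\eta^2-2\eta\big]y_i^2\Big\}.\tag{3.2}$$

Apply (1.4) to the pair $(\rho y,v)$ and divide by $\rho$. For every $v$ we get

$$\sum_i\big[2b_iv_i-(1-p_i)v_i^2\big]\le t\sum_ip_iy_i^2.\tag{3.3}$$

Choose $v_i=b_i+2\eta p_iy_i$. Then

$$2b_iv_i-(1-p_i)v_i^2=b_i^2+4\eta p_iy_ib_i-4\eta^2p_i(1-p_i)y_i^2+p_i\big[b_i-2\eta(1-p_i)y_i\big]^2.$$

The last term is nonnegative, so (3.3) yields

$$\sum_i\big(b_i^2+4\eta p_iy_ib_i\big)\le\sum_i\big[tp_i+4\eta^2p_i(1-p_i)\big]y_i^2.$$

Substituting this into (3.2) and using $4\eta^2\le t$, we obtain

$$\|g\|^2-2\eta\,y^Tw\le\sum_i\big[tp_i+4\eta^2(1-p_i)-\eta^2-2\eta\big]y_i^2\le-\gamma\|y\|^2,$$

where $\gamma:=2\eta+\eta^2-t$. We have $\gamma=t(1+t)$ for $\rho\le\frac12$ and $\gamma=\rho(4-3\rho)/4$ for $\rho\ge\frac12$. In both cases $\gamma>0$ and $\eta^2/\gamma=\varphi^2(\rho)$. Hence

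$$\|g\|^2\le2\eta\|y\|\,\|w\|-\gamma\|y\|^2\le\frac{\eta^2}\gamma\|w\|^2.\qquad\square$$

**Lemma 3.4** *For every $\rho\in(0,1)$ there is an $A\in\mathcal S(\rho)$ such that $\|\mathcal L_\Omega\|\ge\varphi(\rho)$ for all $\Omega$.*

**Proof:** We distinguish two cases.

**Case I:** $\rho\le\frac12$. Take (1.1) with $n=2$ and $M=\rho$. The first row of $\mathcal L_\Omega$ is $(1-\omega_1,\ \omega_1\rho)$, and $(1-\omega_1)^2+\omega_1^2t\ge t/(1+t)$.

**Case II:** $\rho>\frac12$. Put $\sigma=2\rho-1$ and $\beta=\sqrt{\rho(1-\rho)}$, and let

$$B=\begin{bmatrix}0&\sigma&\beta&0\\ \sigma&0&0&\beta\\ \beta&0&0&0\\ 0&\beta&0&0\end{bmatrix}.\tag{3.4}$$

The positive vector $(\rho,\rho,\beta,\beta)^T$ is an eigenvector for the eigenvalue $\rho$, so $\rho(B)=\rho$.

Let $D=\operatorname{diag}(d_i)$ be arbitrary and take $y=(1,1,0,0)^T$. With $w_1=d_1-\sigma$, $w_2=d_2$ and $a=1-\sigma=2(1-\rho)$, we find

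$$(D-U)y=(w_1,w_2,0,0)^T,\qquad (D-I+L)y=(w_1-a,\ w_2-a,\ \beta,\ \beta)^T.$$

For every real $w$,

$$(w-a)^2+\beta^2-\frac{\beta^2w^2}{a^2+\beta^2}=\frac{(aw-a^2-\beta^2)^2}{a^2+\beta^2}\ge0.$$

Adding these inequalities for $w_1$ and $w_2$ and using (1.3), we get
$$\|\mathcal L_\Omega\|^2\ge\frac{\beta^2}{a^2+\beta^2}=\frac\rho{4-3\rho}.\qquad\square$$

**Proof of Theorem 3.2:** The upper bound follows from (1.3) and Lemma 3.3. Formula (3.1) results from inserting (1.5) into $\omega_i^{-1}=1+\eta(2p_i-1)$. Lemma 3.4 shows that the bound is attained in $\mathcal S(\rho)\subset\mathcal H(\rho)$. $\square$

**Corollary 3.5** *We have $\varphi(\rho)<\rho$ on $(0,1)$, and $\varphi(\rho)=1-2(1-\rho)+O((1-\rho)^2)$ as $\rho\to1$. Moreover, $\varphi(\rho)=\psi(\rho)$ for $\rho\le\frac12$, while $\varphi(\rho)>\psi(\rho)$ for $\rho>\frac12$. Thus a red–black matrix is extremal in Problem II if and only if $\rho\le\frac12$.*

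**Proof:** Only $\rho>\frac12$ needs attention. There $\varphi<\rho$ is equivalent to $(3\rho-1)(1-\rho)>0$, and the expansion is immediate. Also,

$$\varphi^2-\psi^2=\begin{cases}\dfrac{\rho(2\rho-1)^2}{(4-3\rho)(1+t)},&\frac14<t\le\frac13,\\[3mm] \dfrac{4(1-\rho)^2(\rho^3+\rho^2+\rho-1)}{(4-3\rho)(3-t)^2},&t\ge\frac13,\end{cases}$$

and both expressions are positive on the indicated ranges. $\square$

The matrix defined by (3.4) has a path as its graph and is consistently ordered. For $\rho>\frac12$, therefore, the value in Theorem 3.1 does not extend even to consistently ordered matrices.

The normalization of the diagonal in (1.2) changes the norm in which errors are measured. It can be avoided as follows.

**Corollary 3.6** *Let $A$ be a Stieltjes matrix with arbitrary diagonal, largest diagonal entry $\alpha$ and smallest eigenvalue $\lambda<\alpha$. Then there are positive parameters for which the MSOR operator of the unscaled system has $\ell_2$-norm at most $\varphi(1-\lambda/\alpha)$.*

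**Proof:** We may assume that $\alpha=1$. Write $A=\Delta-U_0^T-U_0$, with $\Delta$ diagonal and $U_0$ strictly upper triangular. Put $U=U_0+\frac12(I-\Delta)$ and $L=U^T$. Then $U\ge0$, and $L+U=I-A$ has spectral radius $\rho=1-\lambda$.

The proof of Lemma 1.2(b) does not use the vanishing of the diagonal of $U$, so Lemma 3.3 applies. The diagonal entries of $D-\frac12(I-\Delta)$ exceed $\frac12-\eta>0$. Hence this matrix equals $\Delta\Omega^{-1}$ for a positive diagonal $\Omega$. The MSOR operator is then
$$I-(\Delta\Omega^{-1}-U_0^T)^{-1}A=(D-L)^{-1}(D-I+U),$$
and (1.3) gives the result. $\square$

## 4 The Minimal $\ell_2$-norm for a Given Sparsity Pattern

Theorem 3.1 places no restriction on the signs of the entries, but it prescribes a pattern. For the class $\mathcal H(\rho)$ the situation is reversed. We now find all patterns for which positive definiteness alone is enough.

Let $G$ be a graph on $\{1,\dots,n\}$. We call $G$ *alternating* if no cycle of $G$ has three consecutive vertices $i,j,l$ with $i<j<l$. Red–black orderings are alternating, and so is every ordering of a forest. The lexicographic ordering of a five-point grid containing a square is not.

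For $\lambda\in(0,1)$, let $\mathcal M(G,\lambda)$ consist of the matrices (1.2) whose eigenvalues are at least $\lambda$ and whose nonzero off-diagonal entries correspond to edges of $G$. Put

$$g_G(\lambda):=1-\sup_{A\in\mathcal M(G,\lambda)}\ \inf_\Omega\|\mathcal L_\Omega\|.$$

**Theorem 4.1**

(a) *If $G$ is alternating, every $A\in\mathcal M(G,\lambda)$ has Property $F(1-\lambda)$. Hence the upper bounds of Theorems 2.2 and 3.2 hold with $\rho=1-\lambda$, and*
$$g_G(\lambda)\ge1-\varphi(1-\lambda)>\lambda.$$

(b) *If $G$ is not alternating, there is a constant $C_G$ such that*
$$\frac{\lambda^{3/2}}{8n^{3/2}}\le g_G(\lambda)\le C_G\,\lambda^{3/2}\qquad\text{for all }\lambda\in(0,1).$$

We need three lemmas. The splitting at a cut vertex in the first one is a standard device for sparse positive definite matrices (cf. [1]).

**Lemma 4.2** *Let $C=(c_{ij})$ be symmetric positive definite with an alternating graph. Then there are $a_i,b_i\ge0$ with $a_i+b_i=c_{ii}$ such that, for all $x$ and $y$,*

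$$2\Big|\sum_{i<j}c_{ij}x_iy_j\Big|\le\sum_ia_ix_i^2+\sum_ib_iy_i^2.\tag{4.1}$$

**Proof:** We use induction on the order. Suppose first that no vertex has both an earlier and a later neighbor. Call a vertex red if it has a later neighbor, and black otherwise. Put $a_i=c_{ii}$ on the red vertices and $b_i=c_{ii}$ on the black ones. Then (4.1) expresses the nonnegativity of the quadratic form of $C$ at the vectors equal to $x_i$ on the red vertices and to $\pm y_i$ on the black ones.

Otherwise, let $j$ have neighbors of both kinds. Since the graph is alternating, no path avoiding $j$ joins an earlier neighbor of $j$ to a later one. So the other vertices split into two nonempty sets $V_1,V_2$ with no edge between them.

For $\nu=1,2$, let $C_\nu$ be the principal submatrix on $V_\nu$, let $h_\nu$ be the part of column $j$ in $V_\nu$, and put $s_\nu=h_\nu^TC_\nu^{-1}h_\nu$. Positive definiteness gives $c_{jj}>s_1+s_2$. Write $c_{jj}=\gamma_1+\gamma_2$ with $\gamma_\nu>s_\nu$. The principal submatrix on $V_\nu\cup\{j\}$, with $c_{jj}$ replaced by $\gamma_\nu$, is positive definite. It has an alternating graph and smaller order. Adding the inequalities (4.1) for these two matrices proves the lemma. $\square$

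For the next two lemmas put $N=D-L$, so that $D-U=N^T$ and $D-I+L=N^T-A$. By (1.3), $1-\|\mathcal L_\Omega\|^2\ge\theta$ if and only if

$$2(N^Ty)^TAy-\|Ay\|^2\ge\theta\|N^Ty\|^2\qquad\text{for all }y.\tag{4.2}$$

**Lemma 4.3** *If all eigenvalues of the matrix (1.2) are at least $\lambda\in(0,1)$, then $\|\mathcal L_\omega\|\le1-\lambda^{3/2}/(8n^{3/2})$ for a suitable $\omega\in(0,2)$.*

**Proof:** Choose $\omega$ so that $\tau=2n^{3/2}\lambda^{-1/2}$. Since $N^T=\frac12(\tau I+A+K)$, the left side of (4.2) equals $\tau y^TAy+(Ky)^TAy$. The entries of $A$ have modulus at most $1$, so $\|A\|\le n$ and $\|K\|\le n$. Therefore

$$|(Ky)^TAy|\le n\|y\|\,(n\,y^TAy)^{1/2}\le\tfrac\tau2\,y^TAy.$$

The left side of (4.2) is thus at least $\frac12\tau\lambda\|y\|^2$. Also $\|N\|\le\frac12(\tau+2n)\le\tau$. So (4.2) holds with $\theta=\lambda/(2\tau)$, and $1-\|\mathcal L_\omega\|\ge\theta/2$. $\square$

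**Lemma 4.4** *If $G$ is not alternating, there is a constant $C_G$ with the following property. For each $\lambda\in(0,\frac12]$, some $A\in\mathcal M(G,\lambda)$ satisfies $\|\mathcal L_\Omega\|\ge1-C_G\lambda^{3/2}$ for all $\Omega$.*

**Proof:** Let $Z$ be a cycle with consecutive vertices $i<j<l$. We take $A$ to be the identity outside $Z$. Then $\mathcal L_\Omega$ is a direct sum, and it suffices to work on $Z$.

Deleting $j$ from $Z$ leaves a path with ends $i$ and $l$. Let $W$ be the adjacency matrix of this path divided by its spectral radius. Then $I-W$ is positive semidefinite, and its kernel is spanned by a positive unit vector $z$. By symmetry, $z_i=z_l$.

Adjoin the vertex $j$ to $I-W$, with diagonal entry $1$ and with the entries $\epsilon$ in position $(j,i)$ and $-\epsilon$ in position $(j,l)$. The new off-diagonal column is orthogonal to $z$. Hence, for a fixed small $\epsilon>0$, the resulting matrix $A_0$ is positive semidefinite, and its kernel is spanned by $z$ extended by $z_j=0$. Put

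$$A=(1-\lambda)A_0+\lambda I.$$

Then $A$ has smallest eigenvalue $\lambda$, and $Az=\lambda z$. For every $D$,

$$(N^Tz)_j=-(Uz)_j=-(1-\lambda)\epsilon z_l.\tag{4.3}$$

Below, $c$ and $C$ denote positive constants, not always the same, which depend only on $A_0$.

We may suppose that $\theta:=1-\|\mathcal L_\Omega\|^2>0$. By (4.2), the symmetric matrix $H:=NA+AN^T$ is positive semidefinite. Its entries differ from those of $DA+AD$ by at most $C$. For an edge $\{a,b\}$ of $Z$, the corresponding $2\times2$ principal minor of $H$ therefore gives

$$c(d_a+d_b)-C\le\sqrt{(2d_a+C)(2d_b+C)}.$$

This implies $1+d_b\le C(1+d_a)$. Put $s=1+\max_ad_a$. Since $Z$ is connected, $1+d_a\ge cs$ for every $a$, and so $\|N^Tz\|\ge cs-C$. By (4.3) we also have $\|N^Tz\|\ge c$. Together these give $\|N^Tz\|\ge cs$.

Taking $y=z$ in (4.2) gives $\theta\|N^Tz\|^2\le2\lambda\|N^Tz\|$. Hence

$$\theta\le C\lambda/s.\tag{4.4}$$

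It remains to bound $s$ from below. We have $\|H\|\le Cs$ and $z^THz=2\lambda z^TNz\le C\lambda s$. Since $H$ is positive semidefinite,
$$\|Hz\|^2\le\|H\|\,z^THz\le C\lambda s^2.$$
From $Hz=\lambda Nz+AN^Tz$ it follows that $\|AN^Tz\|\le Cs\sqrt\lambda$.

On the other hand, $z_j=0$, so (4.3) shows that the component of $N^Tz$ orthogonal to $z$ has norm at least $c$. The eigenvalues of $A$ on $z^\perp$ are at least $c$. Thus $\|AN^Tz\|\ge c$, and so $s\ge c\lambda^{-1/2}$. By (4.4),
$$1-\|\mathcal L_\Omega\|\le\theta\le C\lambda^{3/2}.\qquad\square$$

**Proof of Theorem 4.1:** (a) Along a cycle of an alternating graph the labels rise and fall in turn, so every cycle is even. Thus $G$ is bipartite, the spectrum of $B$ is symmetric about $0$, and $\rho(B)\le1-\lambda$.

For $\rho\in(1-\lambda,1)$, apply Lemma 4.2 to $\rho I-B$. This gives (1.4) with $p_i=a_i/\rho$. Let $\rho$ decrease to $1-\lambda$ and pass to a convergent subsequence of the matrices $P$. We obtain Property $F(1-\lambda)$. The bound on $g_G$ follows from Theorem 3.2 and Corollary 3.5.

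(b) Combine Lemmas 4.3 and 4.4. The range $\lambda>\frac12$ is covered by enlarging $C_G$, since $g_G\le1$. $\square$

## 5 Concluding Remarks

The benefit of unequal parameters can be made quantitative. Take (1.1) with $n=2$ and $M=\rho$, and use $y=(1,1)^T/\sqrt2$ in (1.3). Here $Ay=(1-\rho)y$ and $\|N^Ty\|\ge y^TN^Ty\ge\tau/2$, so $\delta_{rb}(\omega)\ge1-2(1-\rho)/\tau$. Condition (2.1) is equivalent to $\tau>t/\sqrt{1-t}$. Hence

$$1-\delta_{rb}(\hat\omega)\le\frac{2(1-\rho)\sqrt{1-t}}t.\tag{5.1}$$

As $\rho\to1$, the best contraction that SOR can guarantee on $\mathcal S(\rho)$ is therefore $1-O((1-\rho)^{3/2})$. The parameters (3.1) guarantee $1-2(1-\rho)+O((1-\rho)^2)$. Theorem 4.1 shows that, for general positive definite matrices on a fixed graph which is not alternating, even $n$ parameters cannot improve the exponent $\frac32$.

Consider the example of [6] and [7], $A=\operatorname{tridiag}(-\frac12,1,-\frac12)\in\mathbb R^{100,100}$, for which $\rho=\cos(\pi/101)\approx0.9995163$. In the red–black ordering, Theorem 3.1 gives $\psi(\rho)\approx0.9990333$, whereas by (5.1) no SOR operator has norm below $0.99996$. Theorem 3.2 gives

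$$\varphi(\rho)\approx0.9990335$$

for every ordering of this matrix, and for every other Stieltjes matrix with unit diagonal and the same Jacobi spectral radius.

The transient growth at Young's parameter $\omega_b=2/(1+\sqrt{1-t})$ is much more sensitive to the form of the matrix. Here $\tau=\sqrt{1-t}$, $\kappa=1-\tau$ and $r_1=1$. Formula (2.4) gives $\delta_{rb}(\omega_b)<2+\sqrt5$ for all $\rho$. The second case of (2.2) reads $\tau(1+\tau)(2-\tau)<1-\tau$, which holds for $\rho\ge0.96$. For such $\rho$,

$$\sup_{A\in\mathcal S(\rho)}\|\mathcal L_{\omega_b}\|=\left(\frac2{\sqrt{1-\rho^2}}-1\right)^{1/2}.$$

This is unbounded as $\rho\to1$, and it is about $7.96$ for the value of $\rho$ above.

It was proposed in [7] to begin the iteration with some norm-minimizing MSOR sweeps before switching to the asymptotically optimal parameter. Formula (3.1) provides $\ell_2$-contracting starting sweeps for any matrix in $\mathcal H(\rho)$, given a suitable vector $z$. If all absolute row sums of $B$ are at most $\rho$, with $\frac12\le\rho<1$, we may take $z=(1,\dots,1)^T$, and (3.1) becomes

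$$\frac1{\omega_i}=1+\frac12\Big(\sum_{j>i}|a_{ij}|-\sum_{j<i}|a_{ij}|\Big).$$

No spectral information is then needed. Our formulas give exact worst cases over classes of matrices and for one sweep. They bound the $k$-th powers by submultiplicativity, but we do not claim that those bounds are sharp for $k>1$, nor that (3.1) is optimal for each individual matrix.
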